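# A one-inequality proof of the $(k+1)$-approximation for the covering-type $k$-violation linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering-type $k$-violation linear program has nonnegative data and allows up to $k$ of its constraints to fail. Takazawa, Mizuno and Kitahara proved that it has a $(k+1)$-approximation algorithm and that its natural LP relaxation has integrality gap $k+1$. We give a shorter proof, which adds up $k+1$ constraints instead of rounding the fractional violation variables. The same inequality also yields their instance-dependent bound.

## 1 Introduction

Many optimization models tolerate the failure of a few constraints. A chance constraint over finitely many equally likely scenarios is a standard example. This note concerns the covering-type $k$-violation linear program (CKVLP),

$$\begin{array}{lll} \min & \boldsymbol{c}^\top \boldsymbol{x} & \\ \text{s.t.} & \boldsymbol{a}_i^\top \boldsymbol{x} + b_i z_i \geq b_i & \forall i \in M, \\ & \sum_{i \in M} z_i \leq k, & \\ & \boldsymbol{x} \geq \boldsymbol{0}, \quad \boldsymbol{z} \in \{0,1\}^m. & \end{array} \tag{1}$$

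Here $M=\{1,\ldots,m\}$ and $k\in\{0,\ldots,m-1\}$, and the data $\boldsymbol{c},\boldsymbol{a}_i\in\mathbb{Q}^n$ and $b_i\in\mathbb{Q}$ are nonnegative. We say that $\boldsymbol{x}$ *violates row $i$* if $\boldsymbol{a}_i^\top\boldsymbol{x}<b_i$. We assume that (1) is feasible and write $OPT$ for its optimal value.

Qiu et al. [6] proved that CKVLP is strongly NP-hard. Dinitz and Gupta [2] obtained approximation ratios that depend on the sparsity of the matrix. Takazawa, Mizuno and Kitahara [8] obtained the ratio $k+1$ and the matching integrality gap. They sort the fractional values $z_i$, round the $k$ largest up, and scale $\boldsymbol{x}$ by a factor $\delta$ determined by the next value. Ahmed and Xie [1] obtained the same ratio for covering chance constraints with equally likely scenarios, using the fixed scaling factor $k+1$. Related scaling arguments give the bicriteria guarantees of Swamy [7] and of Xie and Ahmed [9]. Jiang and Xie [4] analyze a bisection method for covering chance constraints.

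In this note, we reprove the main theorem of [8], including the bound in terms of $\delta$, together with the integrality gap. The results and the idea of scaling are those of [1, 8]. Our contribution is the proof of Lemma 1, in which the variables $z_i$ are summed out and none is examined individually. The only outside fact we use is that linear programs can be solved in polynomial time [5].

## 2 A $(k+1)$-approximation algorithm

The natural LP relaxation of (1) is

$$\begin{array}{lll} \min & \boldsymbol{c}^\top \boldsymbol{x} & \\ \text{s.t.} & \boldsymbol{a}_i^\top \boldsymbol{x} \geq (1-z_i)\, b_i & \forall i \in M, \\ & \sum_{i \in M} z_i \leq k, & \\ & \boldsymbol{x} \geq \boldsymbol{0}, \quad \boldsymbol{z} \in [0,1]^m. & \end{array} \tag{2}$$

It is feasible and bounded below by $0$, so it has an optimal solution. Its value $OPT_{LP}$ is at most $OPT$.

**Algorithm 1**

**Step 1:** Compute an optimal solution $(\boldsymbol{x}^L,\boldsymbol{z}^L)$ of (2).

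**Step 2:** Output $\boldsymbol{x}^M=(k+1)\boldsymbol{x}^L$, with $z^M_i=1$ if $\boldsymbol{x}^M$ violates row $i$ and $z_i^M=0$ otherwise.

**Lemma 1.** *The vector $\boldsymbol{x}^M$ violates at most $k$ rows.*

*Proof.* If it violated a set $S$ of $k+1$ rows, then $0\le(k+1)\,\boldsymbol{a}_i^\top\boldsymbol{x}^L<b_i$ for each $i\in S$, and so

$$1 \;>\; \sum_{i\in S}\frac{\boldsymbol{a}_i^\top\boldsymbol{x}^L}{b_i} \;\geq\; \sum_{i\in S}\bigl(1-z^L_i\bigr) \;\geq\; (k+1)-k \;=\; 1, \tag{3}$$

which is impossible. □

**Theorem 1.** *For every feasible instance of (1), Algorithm 1 returns in polynomial time a feasible solution with*

$$\boldsymbol{c}^\top\boldsymbol{x}^M=(k+1)\,OPT_{LP}\leq(k+1)\,OPT.$$

*Proof.* The covering constraints hold by the choice of $\boldsymbol{z}^M$, and $\sum_i z_i^M\le k$ by Lemma 1. The cost and the running time are immediate from Steps 1 and 2. □

Theorem 1 of [8] is stated for a particular rounding and has the instance-dependent factor $\delta$. This form can also be read off from (3).

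**Corollary 1.** *Number the rows so that $z_1^L\geq\cdots\geq z_m^L$, and let $\hat{\boldsymbol{z}}$ be the indicator vector of $\{1,\ldots,k\}$. Then $\delta=1/(1-z^L_{k+1})$ is well defined, $(\delta\boldsymbol{x}^L,\hat{\boldsymbol{z}})$ is feasible for (1), and*

$$\boldsymbol{c}^\top(\delta\boldsymbol{x}^L)\leq\delta\, OPT\leq(k+1)\,OPT.$$

*Proof.* The last inequality in (3) holds for every set $S$ of $k+1$ rows. For $S=\{1,\ldots,k+1\}$, it shows that the largest summand $1-z^L_{k+1}$ is at least $1/(k+1)$. Hence $0<\delta\le k+1$. Each row $i>k$ has $\boldsymbol{a}_i^\top\boldsymbol{x}^L\geq(1-z_i^L)b_i\geq b_i/\delta$, which gives feasibility. The cost is $\delta\,OPT_{LP}$. □

We turn to the integrality gap of (2), the supremum of $OPT/OPT_{LP}$ over feasible instances with $OPT_{LP}>0$. Theorem 1 shows that it is at most $k+1$. For the lower bound, take any $m>k\ge0$ and the following variant of the example in [8]:

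$$\begin{array}{lll} \min & x & \\ \text{s.t.} & x+z_i\geq1 & (1\le i\le k+1),\\ & (k+1)x+z_i\geq1 & (k+1<i\le m),\\ & \sum_{i\in M}z_i\leq k, & \\ & x\geq0,\quad \boldsymbol{z}\in\{0,1\}^m. & \end{array} \tag{4}$$

One of the first $k+1$ rows must have $z_i=0$, so $OPT=1$. The relaxation admits $x=1/(k+1)$, with $z_i=k/(k+1)$ on those rows and $z_i=0$ on the others. The gap is therefore exactly $k+1$ for every $m>k\geq0$.

## 3 Discussion

The proof in [8] sorts $\boldsymbol{z}^L$, checks feasibility in two cases, and then bounds $\delta$ by a separate contradiction. The shortest earlier argument we know is the threshold argument, which we attribute from memory to [1]. It has three steps:

1. Select the rows with $z_i^L>k/(k+1)$.
2. Show that there are at most $k$ of them.
3. Check that $(k+1)\boldsymbol{x}^L$ satisfies all the other rows.

Both proofs construct a set of discarded rows from $\boldsymbol{z}^L$ and then prove two claims about it. Lemma 1 needs no such set, and the single chain (3) replaces both claims. Sorting appears only in Corollary 1, whose statement requires it. The saving is modest in absolute terms, since the earlier proofs are short and also rest on averaging.

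The proof also shows where the factor $k+1$ comes from. Suppose that all $b_i>0$, and put $y_i=\boldsymbol{a}_i^\top\boldsymbol{x}/b_i$. Violating at most $k$ rows means that $\max_{i\in S}y_i\geq1$ for every set $S$ of $k+1$ rows, while the relaxation implies $\sum_{i\in S}y_i\geq1$. The theorem is thus the inequality

$$\sum_{i\in S}y_i\leq(k+1)\max_{i\in S}y_i,$$

and instance (4) attains equality on its first $k+1$ rows. The same comparison of a sum with a maximum underlies Hochbaum's LP rounding for set cover [3].

Finally, the proof applies to joint chance constraints, where each $z_i$ controls a block of covering inequalities. If $k+1$ blocks were violated, choosing one violated inequality from each would again give (3).
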